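\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\const}{\mathrm{const}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\begin{document}

\title[Block spin Ising models and $\Phi^4_3$]
{The $\Phi^4_3$ measure as a limit of critical block spin Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We place a block of $n$ Ising spins at every site of the torus $(\Z/\ell\Z)^3$,
with coupling $\beta$ inside the blocks and a fixed coupling $\alpha\in(0,1/12)$
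between neighbouring blocks. Let $\ell\to\infty$ along powers of two, with $n$
proportional to $\ell$ and $\beta$ in a critical window. We prove that the field
of block magnetizations converges to the $\Phi^4_3$ measure on the torus. To this
end we show that, after a Hubbard--Stratonovich transformation, the model is close
in relative entropy to the lattice $\phi^4$ model, whose limit is known. Along the
same tori we prove convergence to $\Phi^4_3$ for the Gibbs measure of the
Ising--Kac model with Yukawa interaction, at suitably tuned range and temperature.
\end{abstract}

\maketitle

\section{Introduction}

L\"owe and Schubert \cite{LS} determined the fluctuations in the two-block Ising
model of Berthet, Rigollet and Srivastava \cite{BRS}. If the two blocks interact
and the couplings lie on the critical line, the sum of the block magnetizations
obeys the quartic limit law of the Curie--Weiss model. Their difference stays
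Gaussian and lives on a smaller scale. Any fixed number of blocks is treated in
\cite{KLSS}, and Gaussian fluctuations for a growing number of blocks in one
dimension are proved in \cite{JLL}. The quartic law also holds on well connected
regular graphs of large degree \cite{DM} and on random regular graphs \cite{PS}.
It describes a single critical mode. In this paper the number of blocks grows so
fast that the differences between blocks become critical too.

To define the model, let $\ell\ge4$ be even and $\Lambda=(\Z/\ell\Z)^3$. Split
$N=n\ell^3$ spins $\sigma_i=\pm1$ into blocks $B_x$, $x\in\Lambda$, of size $n$,
and put $S_x=n^{-1/2}\sum_{i\in B_x}\sigma_i$. The Gibbs measure is proportional
to $e^{-\mathcal H(\sigma)}$, where
\[
\mathcal H(\sigma)=-\frac\beta2\sum_xS_x^2-\alpha\sum_{\{x,y\}:\,x\sim y}S_xS_y
-h\sum_xS_x=-\frac12\la S,KS\ra-h\sum_xS_x .
\]
Here $x\sim y$ denotes nearest neighbours, $K=\tau+\alpha\Delta$ with
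$\tau=\beta+6\alpha$, and $\Delta$ is the lattice Laplacian. The mean-field
critical line is $\tau=1$. As in \cite{LS} we need $K$ to be positive definite.
Near the critical line this is guaranteed by $0<\alpha<1/12$.

To describe the limit, define the Hermite polynomials by
$\sum_k H_k(t;v)z^k/k!=e^{zt-vz^2/2}$ and let
\[
W=\int_{[-\pi,\pi]^3}\frac{dp}{(2\pi)^3}\,\frac1{2\sum_j(1-\cos p_j)}\approx0.2527 .
\]
For a smooth real function $f$ on $\T^3=\R^3/\Z^3$ write
$f_\ell(x)=\ell^{-5/2}f(x/\ell)$, $x\in\Lambda$. We use the following classical
result, in which only the form of the counterterm $\kappa_\ell$ will matter.

\begin{theorem}[Park \cite{Park}; see also \cite{BFS,HM,GH}]\label{known}
Let $\lambda>0$ and $\mu\in\R$. There are numbers
$\kappa_\ell=\mu+\frac{3\lambda^2}{8\pi^2}\log\ell+O(1)$, with a bounded term that
does not depend on $\mu$, such that the following holds. If $\psi\in\R^\Lambda$
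has density proportional to
\begin{equation}\label{phi4}
\exp\Big(-\frac12\la\psi,-\Delta\psi\ra-\sum_x\Big[\frac{\kappa_\ell}{2\ell^2}\psi_x^2
+\frac{\lambda}{4\ell}H_4(\psi_x;W)\Big]\Big),
\end{equation}
then, as $\ell=2^k\to\infty$, the variables $\la f_\ell,\psi\ra$,
$f\in C^\infty(\T^3)$, converge jointly in distribution to $\Phi(f)$, where $\Phi$
is a random distribution on $\T^3$.
\end{theorem}

The law of $\Phi=\Phi_{\lambda,\mu}$ is the $\Phi^4_3$ measure. It is not
Gaussian, and it is singular with respect to the free field \cite{GH,BG}.

Simon and Griffiths \cite{SG} obtained lattice $\phi^4$ models from Ising blocks.
There the block size tends to infinity on a fixed lattice, and the coupling
between blocks tends to zero. The expectation that Ising models near their
mean-field limit converge to the continuum theory in a single limit was formulated
for the Glauber dynamics of Kac models in \cite{GLP}. In two dimensions this is
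known for the dynamics \cite{MW} and for the Gibbs measure \cite{HI}. In three
dimensions it is known for the dynamics \cite{GMW}; see \cite{HX,FG} for related
results on stochastic PDEs. We are not aware of a corresponding result for a
three-dimensional Ising Gibbs measure. Our first theorem provides one. Set
\begin{equation}\label{taun}
w=\frac W\alpha,\qquad \tau_n=1+\frac{w-1}{n}+\frac{3w^2-3w+2/3}{n^2}.
\end{equation}

\begin{theorem}\label{main}
Fix $\alpha\in(0,1/12)$, $\lambda>0$ and $\mu\in\R$. For $\ell=2^k$ consider the
block spin Ising model with $h=0$,
\[
n=\Big\lfloor\frac{\ell}{3\lambda\alpha^2}\Big\rfloor\qquad\text{and}\qquad
\beta+6\alpha=\tau_n-\frac{\alpha\kappa_\ell}{\ell^2}.
\]
Then, as $k\to\infty$, the variables $\sqrt\alpha\,\la f_\ell,S\ra$,
$f\in C^\infty(\T^3)$, converge to $\Phi_{\lambda,\mu}(f)$ jointly in distribution
and with all moments.
\end{theorem}

\begin{remark}
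The critical window in Theorem \ref{main} is located at
\[
\beta+6\alpha=1+\frac{w-1}{n}-\frac{\log n}{24\pi^2\alpha^3n^2}+O(n^{-2}).
\]
The sum of all spins is normalized by a multiple of $N^{3/4}$, as in \cite{LS}.
In contrast to \cite{LS}, the same normalization now applies to test functions of
mean zero.
\end{remark}

Theorem \ref{main} follows from a comparison which also covers an external field
and arbitrarily large tori. For $g>0$ let $\tilde S\in\R^\Lambda$ have density
proportional to
\begin{equation}\label{comparison}
\exp\Big(-\frac\alpha2\la s,-\Delta s\ra-\sum_x\Big[\frac{\tau_n-\tau}{2}s_x^2
+\frac g4H_4(s_x;w)-hs_x\Big]\Big).
\end{equation}
Let $\chi$ and $\tilde\chi$ be the laws of $S$ and $\tilde S$, convolved with the
Gaussian law $\mathcal N(0,K^{-1})$. Let $P(h)$ and $\tilde P(h)$ be $\ell^{-3}$
times the logarithms of the two partition functions. We write
$\mathrm{Ent}(\cdot|\cdot)$ for relative entropy.

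\begin{theorem}\label{entropy}
Fix $\alpha\in(0,1/12)$ and $A>0$. There is $C<\infty$ with the following
property. If $n\ge C$, if $\ell\ge n^{5/7}$ is even, and if
\[
|\tau-\tau_n|\le An^{-11/7},\qquad |h|\le An^{-13/7},\qquad
\Big|g-\frac1{3n}\Big|\le An^{-2},
\]
then
\begin{align}
\mathrm{Ent}(\chi|\tilde\chi)+\mathrm{Ent}(\tilde\chi|\chi)&\le C\ell^3n^{-22/7},
\label{ent}\\
\big|P(h)-P(0)-\tilde P(h)+\tilde P(0)\big|&\le Cn^{-22/7}.\label{pressure}
\end{align}
\end{theorem}

Thus $\chi$ and $\tilde\chi$ are close in total variation if in addition
$\ell=o(n^{22/21})$. The bound \eqref{pressure} persists in the thermodynamic
limit. Its right hand side is smaller than $n^{-3}$, which is the scale of the
free energy for fields $h$ of the critical order $n^{-5/2}$.

The method also applies to a translation invariant model without blocks. For
$\gamma>0$ let $J=\gamma^2(\gamma^2-\Delta)^{-1}$. This matrix has positive
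entries and row sums one. It is the lattice version of the Kac interaction
$\gamma^3\mathcal J(\gamma(x-y))$ with the Yukawa potential
$\mathcal J(x)=e^{-|x|}/(4\pi|x|)$.

\begin{theorem}\label{kac}
Fix $\lambda>0$ and $\mu\in\R$. For large $\ell=2^k$ there are
$\gamma=\gamma_\ell$ and $\beta=\beta_\ell$, given by \eqref{kacpar} below, with
$\gamma^4\ell\to3\lambda$ and $\beta=1+W\gamma^2+O(\gamma^4)$, such that the
following holds. Under the measure on $\{-1,+1\}^\Lambda$ proportional to
$\exp(\frac\beta2\la\sigma,J\sigma\ra)$, the variables
$\gamma^{-1}\la f_\ell,\sigma\ra$, $f\in C^\infty(\T^3)$, converge to
$\Phi_{\lambda,\mu}(f)$ jointly in distribution and with all moments.
\end{theorem}

Our proof uses the form of $J$. It does not cover the compactly supported
interactions of \cite{GMW}.

The proofs start, like those in \cite{LS}, from a Hubbard--Stratonovich
transformation. The two transformed densities then differ by the exponential of a
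sum of single-site terms. The leading one is a sixth Hermite polynomial, and in
the block model its coefficient is of order $n^{-2}$. As there are of order $n^3$
sites, this perturbation cannot be bounded term by term. However, the symmetrized
relative entropy only involves its \emph{expectation} under the two measures, so
it suffices to show that a single Hermite polynomial has mean $o(1/n)$. In
Section 2 we prove estimates of this kind. The tools are Gaussian domination
\cite{FSS} and Gaussian integration by parts, which is standard in constructive
field theory \cite{GJ}. Section 3 contains the proofs of Theorems \ref{main},
\ref{entropy} and \ref{kac}.

\section{An estimate for the Wick powers of a weakly interacting field}

Let $\delta>0$ be small and $\ell\ge c\delta^{-5/7}$. Consider a random field
$\phi\in\R^\Lambda$ with density proportional to
\begin{equation}\label{field}
\exp\Big(-\frac12\la\phi,\omega\phi\ra-\sum_xV(\phi_x)\Big).
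\end{equation}
We are given a number $v$ with $|v|\le C$, and we abbreviate $H_k=H_k(\cdot\,;v)$.
We make three assumptions, with constants independent of $\delta$ and $\ell$.

\begin{itemize}
\item[(A1)] The matrix $\omega$ is symmetric and translation invariant, and its
symbol satisfies $c|p|^2\le\hat\omega(p)\le C|p|^2$ for the momenta
$p\in[-\pi,\pi]^3$ of $\Lambda$. For $R=\delta^{-1/3}$ and $R=\delta^{-4/7}$, the
kernel $\Gamma(x-y)$ of $(\omega+R^{-2})^{-1}$ is nonnegative and
$|\Gamma(0)-v|\le C/R$.
\item[(A2)] If $\sum_xf(x)=0$, then
$\|\la f,\phi\ra\|_{L^p}\le C_p\la f,(-\Delta)^{-1}f\ra^{1/2}$ for all $p<\infty$.
\item[(A3)] The function $V'$ is convex on $[0,\infty)$, and
\[
V(t)=\const-ht+\frac\kappa2H_2(t)+\frac\delta4H_4(t)+bH_6(t)+\delta^2E(t),
\]
where $|h|\le C\delta^{13/7}$, $|\kappa|\le C\delta^{11/7}$ and
$|b|\le C\delta^{3/2}$. The function $E$ is smooth and even, with
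$|E^{(j)}(t)|\le C_j(1+|t|)^{C_j}$ for all $j\ge0$.
\end{itemize}

For a random variable $Z$ we write $Z=O(a)$ if $\|Z\|_{L^p}\le C_pa$ for every
$p<\infty$. By the inequalities of Minkowski and H\"older, this notation obeys the
usual rules for sums and products.

\begin{theorem}\label{wick}
Assume (A1)--(A3) and let $\delta$ be sufficiently small. Then $\phi_x=O(1)$.
Moreover, there are a number $u_4=O(\delta)$, which depends only on $\omega$,
$\delta$ and $\ell$, and a number $u_6=O(|b|)$ with the following property. If
$F=e^{i\la f,\phi\ra}$ with $f$ real and $\|f\|_\infty\le C\delta^{10/7}$, then for
all $x\in\Lambda$
\begin{align*}
\E[FH_2(\phi_x)]&=O(\delta^{4/7}),&
\E[F(H_4(\phi_x)-u_4)]&=O(\delta^{8/7}),\\
\E[F(H_6(\phi_x)-u_6)]&=O(\delta^{11/7}),&
\E[FH_k(\phi_x)]&=O(\delta^2)\quad\text{for fixed }k\ge8.
\end{align*}
\end{theorem}

\begin{proof}
We first bound the moments of the field. Then we integrate by parts on the length
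scale $\delta^{-1/3}$, and use the outcome to repeat the argument on the scale
$\delta^{-4/7}$. Write $\bar\phi=\ell^{-3}\sum_x\phi_x$.

\step{1} \emph{A rough bound.}
The function $V'+h$ is odd and convex on $[0,\infty)$. Hence $(V'(t)+h)/t$ is
nondecreasing for $t>0$. At a fixed point $t=B$ it equals $\delta(B^2-3v+o(1))$ as
$\delta\to0$. We can therefore fix $B$ such that $V'(t)/t\ge\delta$ for
$|t|\ge B$. In particular $V$ grows at least quadratically, which justifies all
integrations by parts below.

Since $\omega$ annihilates constants, integration by parts in the constant
direction and translation invariance give, for odd $q\ge1$,
\begin{equation}\label{zero}
\E[\bar\phi^{\,q}V'(\phi_x)]=q\ell^{-3}\,\E\bar\phi^{\,q-1}.
\end{equation}
By (A2), $\zeta=\phi_0-\bar\phi$ is $O(1)$. On the event
$|\bar\phi|\ge2|\zeta|+2B$ we have
$\bar\phi^{\,q}V'(\phi_0)\ge\frac\delta2\bar\phi^{\,q+1}$. On its complement, both
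$\bar\phi^{\,q+1}$ and $\delta^{-1}|\bar\phi^{\,q}V'(\phi_0)|$ are at most
$C(1+|\zeta|)^C$. Thus
\[
\E\bar\phi^{\,q+1}\le C+C\delta^{-1}\ell^{-3}\,\E\bar\phi^{\,q-1}.
\]
As $\delta^{-1}\ell^{-3}\le C\delta^{8/7}$, induction on $q$ shows
$\bar\phi=O(1)$, and hence $\phi_x=O(1)$. By (A3), the derivatives of $V$ at
$\phi_x$ now satisfy
\begin{equation}\label{derivs}
\begin{gathered}
V'=\delta H_3+O(\delta^{3/2}),\qquad V''=3\delta H_2+O(\delta^{3/2}),\qquad
V'''=O(\delta),\\
V^{(4)}=6\delta+O(\delta^{3/2}),\qquad V^{(5)}=O(\delta^{3/2}),\\
V^{(6)}=720b+O(\delta^2),\qquad V^{(j)}=O(\delta^2)\quad(j\ge7).
\end{gathered}
\end{equation}

\step{2} \emph{Integration by parts.}
Let $R$ be one of the two scales in (A1) and put $\eta=R^{-1/2}$. Note that
$R\le\ell$ and $\eta\ge\delta^{2/7}$. We have $\hat\Gamma(0)=R^2$ and
$\hat\Gamma(p)\le C(R^{-2}+|p|^2)^{-1}$. Positivity, Parseval's identity and the
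Hausdorff--Young inequality give
\begin{equation}\label{green}
\sum_z\Gamma(z)=R^2,\qquad \sum_z\Gamma(z)^2\le CR,\qquad
\sum_z\Gamma(z)^3\le C\log^2R,\qquad \sum_z\Gamma(z)^j\le C_j
\end{equation}
for $j\ge4$.

The density \eqref{field} is $e^{-U}$ times the Gaussian density with covariance
$\Gamma$, where $U(\phi)=\sum_z[V(\phi_z)-\frac12R^{-2}\phi_z^2]$. Put
$\Gamma_x=\Gamma(\cdot-x)$. Let $G$ be a polynomial or $G=F$. The substitution
$\phi\to\phi+t\Gamma_x$ gives
\[
\E\big[G(\phi)e^{t\phi_x-vt^2/2}\big]
=e^{(\Gamma(0)-v)t^2/2}\,
\E\big[G(\phi+t\Gamma_x)e^{U(\phi)-U(\phi+t\Gamma_x)}\big].
\]
Let $D_x$ be the derivative in the direction $\Gamma_x$. Comparing Taylor
coefficients in $t$, we find
\begin{equation}\label{ibp}
\E[GH_k(\phi_x)]=\sum_{m=0}^k\binom km\E\big[(D_x^mG)\,B_{k-m}\big].
\end{equation}
Here the Bell polynomials $B_k=B_k(Y_1,\dots,Y_k)$ are defined by the formal
identity $\sum_kB_kt^k/k!=\exp(\sum_{j\ge1}Y_jt^j/j!)$, and
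\begin{align*}
Y_1&=R^{-2}\la\Gamma_x,\phi\ra-\sum_z\Gamma_x(z)V'(\phi_z),\\
Y_2&=\Gamma(0)-v+R^{-2}\sum_z\Gamma(z)^2-\sum_z\Gamma_x(z)^2V''(\phi_z),\\
Y_j&=-\sum_z\Gamma_x(z)^jV^{(j)}(\phi_z)\qquad(j\ge3).
\end{align*}
Thus $B_k$ is a linear combination of products $Y_{j_1}\cdots Y_{j_r}$ with
$j_1+\dots+j_r=k$.

The function $R^{-2}\Gamma_x-\ell^{-3}$ has sum zero, and its Fourier transform is
bounded by $C(1+R^2|p|^2)^{-1}$. Since
$\ell^{-3}\sum_{p\ne0}|p|^{-2}(1+R^2|p|^2)^{-2}\le C/R$, (A2) gives
$R^{-2}\la\Gamma_x,\phi\ra=\bar\phi+O(\eta)$. With (A1), \eqref{derivs} and
\eqref{green} we obtain
\begin{equation}\label{Ys}
\begin{split}
Y_1&=\bar\phi-\delta\sum_z\Gamma_x(z)H_3(\phi_z)+O(\eta),\\
Y_2&=-3\delta\sum_z\Gamma_x(z)^2H_2(\phi_z)+O(\eta^2),\qquad Y_3=O(\eta^3).
\end{split}
\end{equation}
Here we used $\delta^{3/2}R^2\le\eta$, $\delta^{3/2}R\le\eta^2$ and
$\delta\log^2R\le C\eta^3$, which hold for $R\le\delta^{-4/7}$.

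\step{3} \emph{The zero mode.}
Define
\[
r=-\frac h\delta+\ell^{-3}\sum_z\Big[\frac{6b}\delta H_5(\phi_z)
+\delta E'(\phi_z)\Big].
\]
We claim that, for either choice of $R$,
\begin{equation}\label{claim}
Y_1=\bar\phi+O(\eta),\quad Y_2=O(\eta^2),\quad r=O(\eta^3)
\qquad\Longrightarrow\qquad\bar\phi=O(\eta).
\end{equation}
Let $q$ be odd and $y=\|\bar\phi\|_{L^{q+3}}$. Averaging \eqref{zero} over $x$
gives
\[
\E[\bar\phi^{\,q}H_3(\phi_0)]=-\E[\bar\phi^{\,q}r]
-\frac\kappa\delta\E\bar\phi^{\,q+1}+q\delta^{-1}\ell^{-3}\E\bar\phi^{\,q-1}.
\]
The right hand side is at most $C(\eta^3y^q+\eta^2y^{q+1}+\eta^4y^{q-1})$. To the
left hand side we apply \eqref{ibp} with $G=\bar\phi^{\,q}$, noting that
$D_0\bar\phi=R^2\ell^{-3}\le\eta^2$. This produces $\E\bar\phi^{\,q+3}$ plus
expectations of terms $\bar\phi^{\,q+3-j}O(\eta^j)$ with $j\ge1$. By H\"older's
inequality,
\[
y^{q+3}\le C\sum_{j=1}^{q+3}\eta^jy^{q+3-j}.
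\]
Hence $y\le C\eta$, which proves \eqref{claim}.

\step{4} \emph{The first scale.}
Take $R=\delta^{-1/3}$, so that $\eta=\delta^{1/6}$. By \eqref{green} the two sums
in \eqref{Ys}, including their prefactors, are $O(\delta R^2)=O(\eta)$ and
$O(\delta R)=O(\eta^2)$. Also $r=O(\delta^{1/2})=O(\eta^3)$. Thus \eqref{claim}
gives $Y_1=O(\eta)$. Since $Y_j=O(\delta)=O(\eta^6)$ for $j\ge4$, we conclude that
$B_k=O(\eta^k)$ for $k\le6$.

This yields a bound on spatial averages. Let $2\le k\le5$ and let
$\rho:\Lambda\to[0,\infty)$ satisfy $\|\rho\|_1\le G_1$ and
$\|\rho\|_2\le G_2\le\eta G_1$. We show that $Z=\sum_z\rho(z)H_k(\phi_z)$ satisfies
\begin{equation}\label{average}
Z=O\Big(\delta^{k/6}G_1+(G_1G_2)^{1/2}+\delta^{-1/9}(G_1G_2^2)^{1/3}\Big).
\end{equation}
We have $D_x^jZ=\sum_z\rho(z)\Gamma_x(z)^jH_k^{(j)}(\phi_z)$. By the
Cauchy--Schwarz inequality and \eqref{green},
\[
D_xZ=O(G_2/\eta),\qquad D_x^jZ=O(G_2)\quad(j\ge2).
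\]
Let $p$ be an even integer and $y=\|Z\|_{L^p}$. Write
$y^p=\sum_x\rho(x)\E[Z^{p-1}H_k(\phi_x)]$ and apply \eqref{ibp}. This gives terms
of the form
\[
B_{k-m}\,Z^{p-1-s}\,D_x^{j_1}Z\cdots D_x^{j_s}Z,\qquad j_1+\dots+j_s=m .
\]
The product of the factors other than $Z^{p-1-s}$ is $O(\eta^k)$ if $s=0$. It is
$O(G_2)$ if $s=1$, because for $m=1$ the factor $B_{k-1}$ compensates $1/\eta$. It
is $O((G_2/\eta)^s)$ if $s\ge2$. By H\"older's inequality,
\[
y^p\le CG_1\Big(\eta^ky^{p-1}+G_2y^{p-2}
+\sum_{2\le s\le\min(k,p-1)}(G_2/\eta)^sy^{p-1-s}\Big).
\]
As $G_2\le\eta G_1$, the quantity $(G_1(G_2/\eta)^s)^{1/(s+1)}$ is largest for
$s=2$. This proves \eqref{average}.

\step{5} \emph{The second scale.}
From now on $R=\delta^{-4/7}$ and $\eta=\delta^{2/7}$, and $\Gamma$, $Y_j$, $B_k$
refer to this scale. We apply \eqref{average} three times.
\begin{itemize}
\item For $k=3$ and $\rho=\Gamma_x$ take $G_1=\delta^{-8/7}$ and
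$G_2=C\delta^{-2/7}$. The three terms in \eqref{average} are of order
$\delta^{-9/14}$, $\delta^{-5/7}$ and $\delta^{-43/63}$. Hence
$\delta Z=O(\delta^{2/7})$, and \eqref{Ys} gives $Y_1=\bar\phi+O(\eta)$.
\item For $k=2$ and $\rho=\Gamma_x^2$ take $G_1=C\delta^{-4/7}$ and $G_2=C$. The
three terms are of order $\delta^{-5/21}$, $\delta^{-2/7}$ and $\delta^{-19/63}$.
Hence $\delta Z=O(\delta^{4/7})$, and $Y_2=O(\eta^2)$.
\item For $k=5$ and $\rho=\ell^{-3}$ take $G_1=1$ and $G_2=C\delta^{15/14}$. The
three terms are of order $\delta^{5/6}$, $\delta^{15/28}$ and $\delta^{38/63}$.
Hence $Z=O(\delta^{1/2})$, and $r=O(\delta^{6/7})=O(\eta^3)$.
\end{itemize}
Now \eqref{claim} gives $\bar\phi=O(\eta)$. Put $u_4=-6\delta\sum_z\Gamma(z)^4$ and
$u_6=-720b\sum_z\Gamma(z)^6$. Together with \eqref{derivs} we have shown
\begin{equation}\label{final}
\begin{gathered}
Y_j=O(\delta^{2j/7})\quad(j\le3),\qquad Y_4=u_4+O(\delta^{3/2}),\qquad
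Y_5=O(\delta^{3/2}),\\
Y_6=u_6+O(\delta^2),\qquad Y_j=O(\delta^2)\quad(j\ge7).
\end{gathered}
\end{equation}

\step{6} \emph{Conclusion.}
We have $D_x^mF=(ia)^mF$, where $a=\la\Gamma_x,f\ra$ satisfies
$|a|\le R^2\|f\|_\infty\le C\delta^{2/7}$. So \eqref{ibp} reads
\[
\E[FH_k(\phi_x)]=\E[FB_k(Y_1+ia,Y_2,\dots,Y_k)],
\]
and \eqref{final} remains true when $Y_1$ is replaced by $Y_1+ia$. It follows that
$B_2=O(\delta^{4/7})$, that $B_4=Y_4+O(\delta^{8/7})=u_4+O(\delta^{8/7})$, and that
\[
B_6=Y_6+6Y_5Y_1+15Y_4(Y_2+Y_1^2)+O(\delta^{12/7})=u_6+O(\delta^{11/7}).
\]
Finally, \eqref{final} gives $Y_j=O(\delta^{j/4})$ for $j\le8$ and
$Y_j=O(\delta^2)$ for $j>8$. Hence $B_k=O(\delta^2)$ for $k\ge8$.
\end{proof}

\begin{remark}
The exponents in Theorem \ref{wick} have not been optimized. What matters below is
that $8/7>1$ and $11/7>3/2$. The first inequality is used for the block model, the
second for the Kac model.
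\end{remark}

\section{Proof of Theorems \ref{main}, \ref{entropy} and \ref{kac}}

We use Gaussian domination \cite{FSS} in the following form. Let $\ell$ be even,
and let $s\in\R^\Lambda$ have a law proportional to
$\exp(-\frac\alpha2\la s,-\Delta s\ra)\prod_x\nu(ds_x)$, where $\nu$ is a finite
measure on $\R$ and $\alpha>0$. Then
\begin{equation}\label{domination}
\E e^{\la f,s\ra}\le\exp\Big(\frac1{2\alpha}\la f,(-\Delta)^{-1}f\ra\Big)
\qquad\text{whenever }\sum_xf(x)=0.
\end{equation}
In particular $s$ satisfies (A2). We also use the standard estimate
\begin{equation}\label{watson}
(m^2-\Delta)^{-1}(0,0)=W+O(m)\qquad\text{for }c/\ell\le m\le1,
\end{equation}
which follows by comparing the Fourier sum with the integral defining $W$.

Both models in Theorem \ref{entropy} have the form
$\exp(\frac12\la s,Ks\ra+h\sum_xs_x)\prod_x\nu(ds_x)$. Up to additive constants,
the logarithmic Laplace transforms of their single-site measures $\nu$ are
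\[
L(t)=n\log\cosh\frac t{\sqrt n},\qquad
\tilde L(t)=\log\int e^{ts-as^2/2-gs^4/4}\,ds,\qquad a=\tau_n-3wg .
\]
The number $\tau_n$ in \eqref{taun} was chosen so that no multiple of $H_2$ occurs
at order $n^{-2}$ in the next lemma.

\begin{lemma}\label{expansion}
Let $|g-1/(3n)|\le An^{-2}$, let $n$ be large, and put $H_k=H_k(\cdot\,;w-1)$. Both
$L$ and $\tilde L$ have a concave derivative on $[0,\infty)$. Both are of the form
\[
\const+\frac{t^2}2-\frac{t^4}{12n}+n^{-2}E(t)
\]
with $E$ as in (A3). Moreover,
\begin{equation}\label{difference}
\tilde L(t)-L(t)=\const+\frac1{n^2}\Big(\frac{H_6(t)}{30}+c_4H_4(t)\Big)
+\frac{Q(t)}{n^3}+O\Big(\frac{(1+|t|)^C}{n^4}\Big),
\end{equation}
where $c_4$ is bounded and $Q$ is an even polynomial with bounded degree and
bounded coefficients.
\end{lemma}

\begin{proof}
Concavity is clear for $L'$. For $\tilde L'$ it is the GHS inequality for the
$\phi^4$ measure \cite{SG,EMN}.

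All derivatives of $\log\cosh$ of positive order are bounded. Hence Taylor's
formula gives
\[
L(t)=\frac{t^2}2-\frac{t^4}{12n}+\frac{t^6}{45n^2}-\frac{17t^8}{2520n^3}
+O\Big(\frac{t^{10}}{n^4}\Big),
\]
together with the corresponding bounds for all derivatives.

Next, regard $\tilde L$ as a function of $(t,a,g)\in\R\times[\frac12,2]\times[0,1]$.
Up to constant factors, its partial derivatives are joint cumulants of $s$, $s^2$
and $s^4$ under the law proportional to $e^{ts-as^2/2-gs^4/4}ds$. This law is
uniformly log-concave and its mode lies in $[-2|t|,2|t|]$. So every partial
derivative is bounded by a polynomial in $|t|$, uniformly in $a$ and $g$. At
$(a,g)=(1,0)$ the law is $\mathcal N(t,1)$ and the cumulants are polynomials in
$t$. Taylor's formula at this point therefore expands $\tilde L$ and its
$t$-derivatives in powers of $1/n$, with polynomial coefficients and polynomially
bounded remainders.

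It remains to compute the first two orders. Write $g=1/(3n)+g_2/n^2$. Then
$a=1-1/n+a_2/n^2$ with $a_2=3w^2-3w+\frac23-3wg_2$. For a standard Gaussian $\xi$,
\[
\tilde L(t)=\const+\frac{t^2}2+\log\E\exp\Big(-\frac{H_4(t+\xi;1)}{12n}
-\frac{2a_2(t+\xi)^2+g_2(t+\xi)^4}{4n^2}\Big).
\]
The variable $H_4(t+\xi;1)$ has mean $t^4$ and variance $16t^6+72t^4+96t^2+24$.
Thus the term of order $1/n$ is $-t^4/(12n)$. The coefficient of $n^{-2}$ in
$\tilde L-L$ is, up to a constant,
\[
\frac{t^6}{30}+\frac{1-g_2}4\,t^4+\Big(\frac13-\frac{a_2}2-\frac{3g_2}2\Big)t^2 .
\]
Put $v=w-1$. Up to constants, $t^6=H_6+15vH_4+45v^2H_2$ and $t^4=H_4+6vH_2$. The
coefficient of $H_2$ in the last display is therefore
$\frac32w(w-1)-\frac32wg_2+\frac13-\frac12a_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
For large $n$ the matrix $K$ has nonnegative entries and row sums $\tau$, and its
eigenvalues lie between $\tau-12\alpha\ge c$ and $\tau$. Completing the square
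shows that $\chi$ has density proportional to
\begin{equation}\label{hs}
\exp\Big(-\frac12\la y,Ky\ra+\sum_xL\big((Ky)_x+h\big)\Big).
\end{equation}
The integral of \eqref{hs} equals the partition function, up to a factor that does
not depend on $h$. The same holds for $\tilde\chi$ with $\tilde L$ in place of $L$.

In the variable $\phi=Ky+h$ both densities have the form \eqref{field}, with
\[
\omega=K^{-1}-\frac1\tau,\qquad V(t)=\frac{t^2}{2\tau}-L(t)-\frac{ht}\tau
\]
and with $\tilde L$ in place of $L$ for the second model. We check (A1)--(A3) for
$\delta=1/(3n)$ and $v=w-1$.

We have $\omega=-\alpha\Delta(\tau K)^{-1}$, so its symbol is comparable to
$|p|^2$. With $\theta=1/\tau-R^{-2}$,
\[
(\omega+R^{-2})^{-1}=\sum_{j\ge0}\theta^jK^{j+1}
=-\frac1\theta+\frac1{\alpha\theta^2}
\Big(\frac{\tau}{\alpha\theta R^2}-\Delta\Big)^{-1}.
\]
The first expression has nonnegative entries. Since $\theta=1+O(1/R)$, the second
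one and \eqref{watson} give $\Gamma(0)=w-1+O(1/R)$. This proves (A1).

The field $\phi$ is the sum of a constant, of $KS$ (respectively $K\tilde S$), and
of an independent Gaussian field with covariance $K$. As $K$ is bounded and
commutes with $\Delta$, (A2) follows from \eqref{domination}.

Finally, Lemma \ref{expansion} gives (A3) with $b=0$, with $h/\tau$ in place of
$h$, and with $\kappa=1/\tau-1+v/n=O(n^{-11/7})$.

Let $\E$ and $\tilde\E$ denote the expectations in the two models, and put
$M=\tilde L-L$. We insert \eqref{difference} into Theorem \ref{wick} with $F=1$.
Here $u_6=0$, and $u_4$ is the same for both models and does not depend on $h$. The
term of order $n^{-2}$ in \eqref{difference} has mean
$c_4u_4n^{-2}+O(n^{-2-8/7})$. Expanding $Q$ in Hermite polynomials shows that the
mean of $Q(\phi_0)$ is its zeroth Hermite coefficient plus $O(n^{-4/7})$.
Consequently,
\begin{equation}\label{means}
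\E M(\phi_0)=c_*+O(n^{-22/7}),\qquad \tilde\E M(\phi_0)=c_*+O(n^{-22/7}),
\end{equation}
with a common number $c_*$ that does not depend on $h$.

By \eqref{hs}, $d\tilde\chi/d\chi$ is proportional to $\exp(\sum_xM(\phi_x))$.
Translation invariance gives
\[
\mathrm{Ent}(\chi|\tilde\chi)+\mathrm{Ent}(\tilde\chi|\chi)
=\ell^3\big(\tilde\E M(\phi_0)-\E M(\phi_0)\big),
\]
and \eqref{ent} follows from \eqref{means}. Up to a constant independent of $h$,
the difference $\tilde P(h)-P(h)$ equals $\ell^{-3}\log\E\exp(\sum_xM(\phi_x))$. By
Jensen's inequality, applied in both models, this quantity lies between
$\E M(\phi_0)$ and $\tilde\E M(\phi_0)$. Hence \eqref{means} also proves
\eqref{pressure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $g=\lambda\alpha^2/\ell$. Then $g=1/(3n)+O(n^{-2})$ and
$\tau-\tau_n=O(n^{-2}\log n)$, so Theorem \ref{entropy} applies. By Pinsker's
inequality, the total variation distance between $\chi$ and $\tilde\chi$ is
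$O(n^{-1/14})$. The Gaussian noise contributes to $\la f_\ell,\cdot\,\ra$ a term of
variance $\la f_\ell,K^{-1}f_\ell\ra=O(\ell^{-2})$, which is negligible. Comparing
\eqref{comparison} with \eqref{phi4} shows that $\sqrt\alpha\,\tilde S$ has exactly
the law \eqref{phi4}. Convergence in distribution now follows from Theorem
\ref{known}.

For the moments, let $X(f)=\sqrt\alpha\la f_\ell,S\ra$ and $X=X(1)$. The model is a
ferromagnet in zero field. By Newman's inequality \cite{Newman},
$\E X^{2j}\le(2j-1)!!\,(\E X^2)^j$. The Paley--Zygmund inequality then gives
$\mathbb P(X^2\ge\frac12\E X^2)\ge\frac1{12}$. Since $X$ is tight, $\E X^2$ is
bounded, and so are all moments of $X$. By the first Griffiths inequality,
$\E X(f)^{2j}\le\|f\|_\infty^{2j}\E X^{2j}$. This gives the required uniform
integrability.
\end{proof}

For the Kac model we use an observation that goes back to Kac \cite{Kac} in one
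dimension: the Hubbard--Stratonovich field of an exponential interaction has
nearest-neighbour couplings. The sextic coefficient will now be of order
$\delta^{3/2}$, which is too large for the entropy argument. We interpolate
instead.

\begin{proof}[Proof of Theorem \ref{kac}]
Let $\xi\sim\mathcal N(0,\beta J)$ be independent of $\sigma$, and put
$\vartheta=\beta\gamma^2$ and $\psi=\vartheta^{-1/2}(\beta J\sigma+\xi)$. Since
$J^{-1}=1-\gamma^{-2}\Delta$, the field $\psi$ has the density \eqref{field} with
$\omega=-\Delta$ and potential
\[
V_1(t)=\frac{\gamma^2}2t^2-\log\cosh(\sqrt\vartheta\,t).
\]
Set $v=W$, $H_k=H_k(\cdot\,;W)$, $\delta=\lambda/\ell$ and
$\kappa=\kappa_\ell/\ell^2=O(\delta^2\log\ell)$. Up to a constant, the potential in
\eqref{phi4} is $V_0=\frac\kappa2H_2+\frac\delta4H_4$.

Write the Taylor polynomial of degree $12$ of $t\mapsto-\log\cosh(\sqrt\vartheta\,t)$
as $\sum_kd_k(\vartheta)H_k(t)$. Only even $k\le12$ occur. The $d_k$ are
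polynomials in $\vartheta$ with $d_k=O(\vartheta^{k/2})$, and
\[
d_2=-\frac\vartheta2+\frac{W\vartheta^2}2+O(\vartheta^3),\qquad
d_4=\frac{\vartheta^2}{12}+O(\vartheta^3).
\]
For large $\ell$ we can therefore choose $\vartheta\sim\sqrt{3\delta}$, $\gamma$
and $\beta$ such that
\begin{equation}\label{kacpar}
d_4(\vartheta)=\frac\delta4,\qquad \gamma^2=\kappa-2d_2(\vartheta),\qquad
\beta=\frac\vartheta{\gamma^2}.
\end{equation}
Then $\gamma^2=\vartheta-W\vartheta^2+O(\vartheta^3)$, which gives the stated
asymptotics of $\gamma$ and $\beta$. With this choice,
\begin{equation}\label{kacdiff}
V_1-V_0=\const+d_6H_6+d_8H_8+d_{10}H_{10}+d_{12}H_{12}
+O\big(\delta^{7/2}(1+|t|)^{14}\big),
\end{equation}
where $d_k=O(\delta^{k/4})$. All derivatives of the remainder obey bounds of the
same form.

For $z\in[0,1]$ let $\E_z$ be the expectation under \eqref{field} with
$\omega=-\Delta$ and $V=(1-z)V_0+zV_1$. Assumptions (A1)--(A3) hold uniformly in
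$z$. Indeed, (A1) follows from \eqref{watson} and the positivity of
$(R^{-2}-\Delta)^{-1}$, and (A2) follows from \eqref{domination}. Both $V_0'$ and
$V_1'$ are convex on $[0,\infty)$, so \eqref{kacdiff} gives (A3) with $h=0$ and
$b=zd_6$.

Let $f\in C^\infty(\T^3)$ and $F=e^{i\la f_\ell,\psi\ra}$. Then
$\|f_\ell\|_\infty=O(\delta^{5/2})$. We apply Theorem \ref{wick} to $F$ and to the
constant function $1$. The number $u_6$ cancels in covariances, and we obtain
\[
\mathrm{Cov}_z(F,H_6(\psi_x))=O(\delta^{11/7}),\qquad
\mathrm{Cov}_z(F,H_k(\psi_x))=O(\delta^2)\quad(k=8,10,12).
\]
Together with \eqref{kacdiff} and $\ell=\lambda/\delta$, this gives
\begin{align*}
\Big|\frac d{dz}\E_zF\Big|
&=\Big|\sum_x\mathrm{Cov}_z\big(F,(V_1-V_0)(\psi_x)\big)\Big|\\
&\le C\ell^3\big(\delta^{3/2+11/7}+\delta^4+\delta^{7/2}\big)\le C\delta^{1/14}.
\end{align*}
Hence $\E_1F-\E_0F\to0$. By Theorem \ref{known} and the Cram\'er--Wold device, the
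variables $\la f_\ell,\psi\ra$ converge jointly to $\Phi(f)$ under $\E_1$ as well.

It remains to return to the spins. By the definition of $\psi$,
\[
\frac{\sqrt\beta}\gamma\la f_\ell,\sigma\ra
=\la f_\ell,\psi\ra-\gamma^{-2}\la\Delta f_\ell,\psi\ra
-\vartheta^{-1/2}\la f_\ell,J^{-1}\xi\ra .
\]
We have $\la f_\ell,f_\ell\ra=O(\ell^{-2})$,
$\la f_\ell,-\Delta f_\ell\ra=O(\ell^{-4})$ and $\gamma^{-4}=O(\ell)$. By (A2), the
second term on the right has second moment $O(\ell^{-3})$. The third has variance
$\gamma^{-2}\la f_\ell,J^{-1}f_\ell\ra=O(\ell^{-3/2})$. As $\beta\to1$, convergence
in distribution follows. The moments converge by the argument in the proof of
Theorem \ref{main}.
\end{proof}

\end{document}
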